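\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\hr}{\mathcal{H}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Fully Coupled Uniformly Parabolic Forward-Backward Equations of Mean Field Games with Density-Dependent Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

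\begin{document}
\maketitle

\begin{abstract}
We study the forward-backward partial differential equations (FBPDEs) of a second order mean field game (MFG) on $\br^n$ whose diffusion matrix and Hamiltonian depend on the pointwise value of the density, as well as on the distribution. We assume that both equations are uniformly parabolic with bounded diffusion, that the Hamiltonian grows at most quadratically and the drift at most linearly in the gradient, uniformly in the density, that the terminal cost is nonlocal, and that the data have suitable H\"older regularity. We prove that there is a solution with a classical value function and a bounded H\"older continuous density, in every dimension and on every time horizon. No monotonicity, convexity or smallness is needed. Our theorem contains the existence theorem of Huang and Tang, in which all couplings are nonlocal. For smoother data the density is classical as well, and a verification theorem gives an equilibrium of the associated MFG. Finally, for Hamiltonians with leading part $-\frac12|p|^2$, we allow couplings of either sign that grow like $m^\kappa$ with $\kappa<2/n$. By a theorem of Cirant and Ghilli, this range cannot be enlarged.

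\medskip
\noindent{\bf Keywords} FBPDEs, density-dependent diffusion, nonlinear Fokker-Planck equation, HJB equation, MFGs

\noindent{\bf 2020 MR Subject Classification} 35Q89, 35K59, 35Q84, 49N80
\end{abstract}

\section{Introduction}

This paper is concerned with the following forward-backward partial differential equations (FBPDEs) on $S_T:=[0,T]\times\br^n$:
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_t u+\sum_{i,j=1}^n a_{ij}(t,x,m(t,x),m(t))\,\partial_{ij}u+\hr(t,x,m(t,x),m(t),Du)=0;\\
&\partial_t m-\sum_{i,j=1}^n\partial_{ij}\big[a_{ij}(t,x,m(t,x),m(t))\,m\big]+\dv\big[\hr_p(t,x,m(t,x),m(t),Du)\,m\big]=0;\\
&m(0,x)=m_0(x),\qquad u(T,x)=g(x,m(T)).
\end{aligned}
\right.
\end{equation}
Here $a=a(t,x,r,\mu)$ is a symmetric matrix, $\hr=\hr(t,x,r,\mu,p)$ and $g=g(x,\mu)$ are real, and $r\ge0$, $\mu\in\pr_1(\br^n)$, $p\in\br^n$. The unknown $m$ enters the coefficients twice: locally, through the number $r=m(t,x)$, and nonlocally, through the measure $\mu=m(t)$. The system couples the Hamilton-Jacobi-Bellman (HJB) and Fokker-Planck (FP) equations of a mean field game (MFG) in which the noise felt by a player depends on how crowded the player's position is.

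Lasry and Lions \cite[Remark iv, p.~237]{LL} proposed letting the diffusion depend on the population. Huang and Tang \cite[Theorem 2.1]{HT} solved \eqref{sys} in $C^{1+\frac14,2+\frac12}(S_T)\times C^{\frac12}([0,T],\pr_1(\br^n))$ when $a$ and $\hr$ do not depend on $r$. Our main result (Theorem~\ref{thm:exist}) removes this restriction. Besides regularity of the data, it requires that the eigenvalues of the leading matrices $a$ and $\partial_r(ra)$ of the two equations lie between two positive constants, and that
\[
|\hr|\le L(1+|p|^2),\qquad |\hr_p|\le L(1+|p|).
\]
If $a$ does not depend on $r$, then $\hr_p$ may grow arbitrarily in $p$, so the theorem of \cite{HT} is a special case. The dimension, the horizon and the size of the data are arbitrary. For smoother data the solution is classical (Theorem~\ref{thm:reg}), and in the control setting it gives an equilibrium (Theorem~\ref{thm:ver}). When the leading part of $\hr$ is $-\frac12|p|^2$, we also allow $\hr$ to grow like $r^\kappa$ for any $\kappa<2/n$ (Theorem~\ref{thm:unb}).

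Earlier work falls into two groups. The first treats general diffusions with nonlocal couplings. See Lacker \cite{Lac} and Carmona and Delarue \cite{CD} for probabilistic results, \cite{CSS,BHTY} for degenerate noise, \cite{CJK,IR} for controlled diffusion, and Horst and Sato \cite{HS} for unbounded controls. The couplings there are continuous for a weak or Wasserstein topology, which excludes $m\mapsto m(x)$. The second group treats local couplings with a diffusion that does not depend on $m$. See \cite{Por,CGPT,AP} for weak solutions and \cite{FGL} for moderate interactions. For $a=I$ on the torus, Cirant and Goffi \cite[Theorem 1.5]{CGo} obtain classical solutions without monotonicity for convex Hamiltonians of quadratic growth and couplings of growth $m^\kappa$, $\kappa<2/n$. Cirant and Ghilli \cite{CGh} show that existence on $\br^n$ can fail for $\kappa\ge2/n$. Theorem~\ref{thm:unb} reaches the same threshold with density-dependent diffusion, although its condition on the leading part of $\hr$ is more restrictive than that of \cite{CGo}. The FP equation with density-dependent diffusion, without a backward equation, was studied by Jourdain and M\'el\'eard \cite{JM} and by Barbu and R\"ockner \cite{BR}; the positivity of $\partial_r(ra)$ is the usual condition in that literature. We know of no earlier global classical solvability theorem for MFG systems in which $a$ depends on $m(t,x)$.

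The difficulty is that the natural estimates are circular. A bound for $Du$ needs a modulus of continuity of $x\mapsto a(t,x,m(t,x),m(t))$, hence of $m$. A modulus of continuity of $m$ needs a bound for the drift, hence for $Du$. In \cite{HT} the first modulus is given by the assumptions. We proceed in three steps. First, the Krylov-Safonov theory gives a H\"older estimate for $u$ that needs no information on $m$. Second, we write $u$ as a smooth function plus a function $v$ with $|v|\le\eps$, and differentiate $\int(1-\frac{v^2}{2\eps})m^q\,dx$ in time. The backward equation produces a dissipation of size $\eps^{-1}\int m^q|Dv|^2dx$, which absorbs the drift and bounds $m$ in $L^q$ for every finite $q$. Third, $\|m\|_\infty$ is then bounded by an arbitrarily small power of $\|Du\|_\infty$, while $\|Du\|_\infty$ is bounded by a fixed power of $\|m\|_\infty$.

Several of these ideas have precedents. The fixed point scheme adapts that of \cite{HT}. Weighted functionals $\int m^q\varphi(v)\,dx$ were used in chemotaxis by Winkler \cite{Win} and, for a small signal $v$, by Tao \cite{Tao}. Gaining smallness by subtracting a regular approximation, and passing from a H\"older bound to a gradient bound, are familiar for scalar equations; see \cite{LSU,CGo}. The comparison of scales in Section~\ref{sec:unb} is inspired by the velocity bounds of Khanin, Khmelev and Sobolevskii \cite{KKS} for first order equations. We do not treat uniqueness, local terminal costs, or degenerate or unbounded diffusions such as $a=rI$.

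Section~\ref{sec:sol} proves existence and regularity for FBPDEs \eqref{sys}. Section~\ref{sec:mfg} applies these results to MFGs. Section~\ref{sec:unb} deals with couplings that are unbounded in the density.

\subsection{Notations}

We write $\pr_1=\pr_1(\br^n)$ for the probability measures with finite first moment, with the Kantorovich-Rubinstein distance $d_1$, and we identify a density with its measure. The spaces $C^l(\br^n)$ and $C^{\frac l2,l}(S_T)$ are the H\"older spaces of bounded functions of \cite{LSU}, with norm $|\cdot|^{(l)}$. The space $C_b^{1,2}(S_T)$ consists of the functions $u$ for which $u,\partial_tu,Du,D^2u$ are bounded and continuous. We set
\[
V:=C([0,T];L^2(\br^n))\cap L^2(0,T;H^1(\br^n)),\qquad a:D^2u:=\sum_{i,j}a_{ij}\partial_{ij}u,
\]
\[
\dist((t,x),(s,y)):=\max\{|t-s|^{\frac12},|x-y|\},\qquad Q_\rho(t,x):=[t,t+\rho^2]\times\overline B_\rho(x).
\]
For $w\ge0$ and $q>0$, let $[w]_{q,Q}:=(|Q|^{-1}\int_Qw^q)^{1/q}$. For a function $\psi(t,x,r,\mu,p)$ and a flow of densities $m$, we abbreviate
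\[
\psi[m](t,x,p):=\psi(t,x,m(t,x),m(t),p).
\]

An exponent $\nu\in(0,1]$ is fixed throughout. We call $\psi$ \emph{regular} if for each $N$ there is $L_N$ such that, whenever $r,r',|p|,|p'|\le N$, we have $|\psi(t,x,r,\mu,p)|\le L_N$ and
\begin{multline*}
|\psi(t',x',r',\mu',p')-\psi(t,x,r,\mu,p)|\\
\le L_N\big(|t'-t|^{\frac14}+|x'-x|^{\frac12}+|r'-r|^{\nu}+d_1(\mu',\mu)^{\frac12}+|p'-p|^{\frac12}\big).
\end{multline*}
Sums and products of regular functions are regular. Suppose that $\psi$ is regular, $0<\theta\le\frac12$, $m\in C^{\frac\theta2,\theta}(S_T)\cap C^{\frac12}([0,T],\pr_1)$, and $u\in C^{1+\frac l2,2+l}(S_T)$ for some $l\in(0,1)$. Since $Du$ is Lipschitz for $\dist$,
\begin{equation}\label{compose}
\psi[m](\cdot,Du)\in C^{\frac{\nu\theta}2,\nu\theta}(S_T).
\end{equation}

\section{Solubility of FBPDEs with density-dependent diffusion}\label{sec:sol}

\subsection{Existence}

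Set
\[
A:=\partial_r(ra)=a+r\,\partial_ra,\qquad e_i:=\sum_{j=1}^n\partial_{x_j}a_{ij},\quad 1\le i\le n.
\]
We make the following assumptions, with constants $0<\gamma\le L$.

\medskip
\textbf{(A1)} The matrix $a$ is continuously differentiable in $(x,r)$, the functions $a$, $D_xa$, $\partial_ra$ are regular, and
\[
\gamma I\le a\le LI,\qquad \gamma I\le A\le LI,\qquad |D_xa|+|\partial_ra|\le L.
\]

\textbf{(A2)} The function $g$ is continuous on $\br^n\times\pr_1$, $g(\cdot,\mu)\in C^{2+\frac12}(\br^n)$ for each $\mu$, and $|g|+|D_xg|\le L$.

\medskip
\textbf{(A3)} The function $m_0\in C^{\frac12}(\br^n)$ is a probability density with finite second moment.

\medskip
\textbf{(A4)} The function $\hr$ is differentiable in $p$, the functions $\hr$ and $\hr_p$ are regular, and $|\hr|\le L(1+|p|^2)$. In addition, one of the following holds:
\begin{itemize}
\item[(a)] $|\hr_p|\le L(1+|p|)$;
\item[(b)] $a$ does not depend on $r$, and $\hr_p$ is bounded on $\{|p|\le N\}$ for each $N$.
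\end{itemize}

\begin{definition}\label{def:sol}
A solution of FBPDEs \eqref{sys} is a pair
\[
u\in C^{1+\frac\nu4,2+\frac\nu2}(S_T),\qquad m\in C^{\frac14,\frac12}(S_T)\cap C^{\frac12}([0,T],\pr_1)\cap V,
\]
such that the first equation and the initial and terminal conditions hold pointwise and, with $b:=\hr_p[m](\cdot,Du)$,
\begin{equation}\label{weak}
\int_{\br^n}\varphi(0,x)m_0\,dx+\int_{S_T}\big(\partial_t\varphi+a[m]:D^2\varphi+b\cdot D\varphi\big)m\,dx\,dt=0
\end{equation}
for all $\varphi\in C_c^\infty([0,T)\times\br^n)$.
\end{definition}

\begin{theorem}\label{thm:exist}
Under Assumptions (A1)-(A4), FBPDEs \eqref{sys} have a solution, for every $n\ge1$ and $T>0$.
\end{theorem}

\begin{remark}\label{rk:HT}
The assumptions of \cite[Theorem 2.1]{HT} imply (A1)-(A3) and (A4)(b), with $\nu=1$, $A=a$ and a larger $L$. In that case Theorem~\ref{thm:exist} gives $u\in C^{1+\frac14,2+\frac12}(S_T)$ and $m\in C^{\frac12}([0,T],\pr_1)$, which is the conclusion of \cite{HT}.

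If $\hr$ is concave or convex in $p$, then (a) follows from $|\hr|\le L(1+|p|^2)$, with a larger $L$. To see this, compare $\hr$ with its tangent plane at $p$ on the ball of radius $1+|p|$ about $p$.
\end{remark}

The proof occupies the remainder of this subsection. We solve a truncated system and then show that the truncation is inactive. We use the FP equation in divergence form. If $m\in V$ is a bounded flow of densities, the chain rule gives
\begin{equation}\label{chain}
\sum_j\partial_j\big(a_{ij}[m]\,m\big)=(A[m]Dm)_i+e_i[m]\,m.
\end{equation}
Hence, for bounded $b$, \eqref{weak} is the weak form of
\begin{equation}\label{divform}
\partial_tm=\dv\big(A[m]Dm-cm\big),\qquad m(0)=m_0,\qquad c:=b-e[m].
\end{equation}

\subsubsection{Linear estimates}

Let $\bar a,\bar A$ be measurable symmetric matrix fields on $S_T$ with eigenvalues in $[\gamma,L]$. Let $c$ be measurable with $|c|\le B$, where $B\ge1$. Put $\lr:=\partial_t+\bar a:D^2$, and consider
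\begin{equation}\label{lin}
\partial_tz=\dv(\bar ADz-cz),\qquad z(0)=z_0.
\end{equation}
We use the following classical facts. The constants $C_0$, $q_0>0$ and $\theta\in(0,\frac12]$ depend only on $(n,\gamma,L)$. The dependence on $B$ follows from the case $B=1$ by parabolic scaling.

\begin{itemize}
\item[(L1)] (Aronson \cite{Aro}; \cite[Chapter III]{LSU}.) For bounded $z_0$, problem \eqref{lin} has a unique bounded weak solution with $Dz\in L^2_{\rm loc}$. If also $z_0\in L^2$, then $\|z\|_V\le C(\gamma,B,T)\|z_0\|_{L^2}$. For $s<t$ we have $z(t,x)=\int\Gamma(t,x;s,y)z(s,y)\,dy$, where $\Gamma\ge0$, $\int\Gamma\,dx=1$, and
\[
\Gamma(t,x;s,y)\le C_0(t-s)^{-\frac n2}\exp\Big(-\frac{|x-y|^2}{C_0(t-s)}\Big)\qquad\text{if }t-s\le B^{-2}.
\]

\item[(L2)] (De Giorgi-Nash estimate \cite[Theorem III.10.1]{LSU}.) If $z_0\in C^{\frac12}(\br^n)$, then
\[
|z(P)-z(P')|\le C_0\big(\|z\|_\infty+|z_0|^{(\frac12)}\big)\big(B\dist(P,P')\big)^\theta,\qquad P,P'\in S_T.
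\]

\item[(L3)] (Schauder theory \cite[Theorem IV.5.1]{LSU}, \cite[Chapters IV and VI]{Lie}.) Let $0<l<1$. A uniformly parabolic linear Cauchy problem in nondivergence form, with coefficients and source in $C^{\frac l2,l}$ and datum in $C^{2+l}$, has a unique solution in $C^{1+\frac l2,2+l}$. Its norm is bounded by a constant times the sum of the norms of the source and the datum. If $\bar A,c\in C^{\frac l2,l}$ and $z_0\in C^{1+l}$, the solution of \eqref{lin} satisfies $|z|^{(1+l)}\le C|z_0|^{(1+l)}$, with $C$ independent of $z_0$.

\item[(L4)] (Krylov-Safonov estimates \cite{KS}, \cite[Chapter VII]{Lie}.) Let $w\ge0$ be of class $C^{1,2}$. If $\lr w\le k$ in $Q_{4\rho}(t,x)\subset S_T$ for a constant $k\ge0$, then
\[
[w]_{q_0,Q_\rho(t+4\rho^2,x)}\le C_0\Big(\inf_{Q_\rho(t,x)}w+k\rho^2\Big).
\]
If $\lr w\ge0$ in $Q_\rho(t,x)\subset S_T$, then $w(t,x)\le C(n,\gamma,L,q)[w]_{q,Q_\rho(t,x)}$ for every $q>0$.

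\item[(L5)] (Interior $W^{1,2}_q$ estimate with $q>n+2$ \cite[Chapter 5]{Kry}, and Sobolev embedding.) Suppose that $|\bar a(s,y)-\bar a(s,y')|\le(|y-y'|/\rho)^\theta$ in $Q=Q_\rho(t,x)\subset S_T$. Then, for $w\in C^{1,2}(Q)$,
\[
|Dw(t,x)|\le C_0\Big(\rho^{-1}\osc_Qw+\rho\sup_Q|\lr w|\Big).
\]
No continuity of $\bar a$ in time is needed.
\end{itemize}

\begin{lemma}\label{lem:time}
Let $\Lambda\ge1$, and let $u\in C_b^{1,2}(S_T)$ satisfy
\begin{equation}\label{S1}
|\lr u|\le L(\Lambda^2+|Du|^2),\qquad |u(T,\cdot)|+|Du(T,\cdot)|\le L.
\end{equation}
Then $\|u\|_\infty\le L(1+\Lambda^2T)$. If $|u(s,x)-u(s,y)|\le\omega$ whenever $|x-y|\le\rho$, then
\begin{equation}\label{time}
|u(t,x)-u(s,x)|\le C(\omega+\omega^2+\Lambda^2\rho^2)\qquad\text{for }0\le s-t\le\rho^2.
\end{equation}
In particular,
\begin{equation}\label{terminal}
|u(t,x)-u(T,x)|\le C\big(\sqrt{T-t}+\Lambda^2(T-t)\big).
\end{equation}
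Here $C$ depends only on $(n,L)$.
\end{lemma}

\begin{proof}
Suppose that $v\in C_b^{1,2}$ and $|\lr v|\le k+2L|Dv|^2$. Regarding $\pm2LDv$ as a bounded drift, we get from the maximum principle
\[
\|v(t)\|_\infty\le\|v(s)\|_\infty+k(s-t),\qquad t\le s.
\]
The choice $v=u$ gives the first claim. Next let $\psi$ be a mollification of $u(s,\cdot)$ at scale $\rho$. Then $|\psi-u(s,\cdot)|\le\omega$, $|D\psi|\le C\omega/\rho$ and $|D^2\psi|\le C\omega/\rho^2$. The choice $v=u-\psi$, $k=C(\Lambda^2+(\omega+\omega^2)\rho^{-2})$ gives \eqref{time}. For \eqref{terminal}, take $s=T$, $\rho=\sqrt{T-t}$ and $\omega=L\rho$.
\end{proof}

\subsubsection{Solution of the truncated FBPDEs}

For $R>0$, let $\pi_R$ be the projection of $\br^n$ onto $\overline B_R(0)$, and define
\[
h^R(t,x,r,\mu,p):=\hr(t,x,r,\mu,\pi_Rp),\qquad b^R(t,x,r,\mu,p):=\hr_p(t,x,r,\mu,\pi_Rp).
\]
By (A4), both functions are regular and bounded, and $h^R$ is uniformly Lipschitz in $p$. Let $l:=\nu\theta$, with $\theta$ from (L2).

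\begin{lemma}\label{lem:trunc}
Under (A1)-(A4), for every $R>0$ there exist $u\in C^{1+\frac l2,2+l}(S_T)$ and $m\in C^{\frac\theta2,\theta}(S_T)\cap C^{\frac12}([0,T],\pr_1)\cap V$ such that
\[
\partial_tu+a[m]:D^2u+h^R[m](\cdot,Du)=0,\qquad u(T)=g(\cdot,m(T)),
\]
and \eqref{divform} holds with $b=b^R[m](\cdot,Du)$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $R$. Let $\dd$ be the set of $\zeta\in C_b(S_T)$ such that each $\zeta(t)$ is a probability density and
\[
|\zeta|^{(\theta)}\le C_1,\qquad\int|x|^2\zeta(t,x)\,dx\le C_1,\qquad d_1(\zeta(t),\zeta(s))\le C_1|t-s|^{\frac12}.
\]
This set is convex and closed, and it contains the constant flow $m_0$ if $C_1$ is large. The first two bounds force $\zeta(t,x)\to0$ as $|x|\to\infty$, uniformly in $t$ and $\zeta$. Hence $\dd$ is compact in $C_b(S_T)$. By the moment bound, uniform convergence in $\dd$ implies convergence in $C([0,T],\pr_1)$.

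\emph{Step 1: the backward equation.} For $\zeta\in\dd$, consider
\begin{equation}\label{hjb}
\partial_tu+a[\zeta]:D^2u+h^R[\zeta](\cdot,Du)=0,\qquad u(T)=g(\cdot,\zeta(T)).
\end{equation}
Put $u^0=0$, and let $u^{j+1}$ solve the linear problem obtained by replacing $Du$ with $Du^j$. These functions are uniformly bounded. By (L3) and interpolation,
\[
|u^{j+1}|^{(2+l)}\le C(1+|Du^j|^{(l)})\le C'+\tfrac12|u^j|^{(2+l)}.
\]
The gradient bound for the fundamental solution \cite[Section IV.13]{LSU} gives
\[
\|D(u^{j+1}-u^j)(t)\|_\infty\le C\int_t^T(s-t)^{-\frac12}\|D(u^j-u^{j-1})(s)\|_\infty\,ds.
\]
So the iterates converge to a solution $u\in C^{1+\frac l2,2+l}(S_T)$ of \eqref{hjb}. By the maximum principle, it is the only bounded continuous solution that is of class $C^{1,2}$ for $t<T$.

\emph{Step 2: the map $\Phi$.} Let $\Phi(\zeta)=m$ be the solution of \eqref{lin} with
\[
\bar A=A[\zeta],\qquad c=b^R[\zeta](\cdot,Du)-e[\zeta],\qquad z_0=m_0.
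\]
Here $|c|\le B$ with $B$ independent of $\zeta$ and $C_1$. By (L1), each $m(t)$ is a probability density, and for $0<t-s\le B^{-2}$,
\[
\|m(t)\|_\infty\le C\|m(s)\|_\infty,\qquad d_1(m(t),m(s))\le C\sqrt{t-s},\qquad\int|x|^2m(t)\le2\int|x|^2m(s)+C.
\]
Iterating these bounds over finitely many time steps and using (L2), we can fix $C_1$ so that $\Phi(\dd)\subset\dd$.

\emph{Step 3: continuity of $\Phi$.} Let $\zeta_k\to\zeta$ in $\dd$, and let $u_k,u$ be the corresponding solutions of \eqref{hjb}. Interior $W_q^{1,2}$ estimates, followed by interior Schauder estimates, bound $u_k$ in $C^{1+\frac l2,2+l}([0,T']\times\br^n)$ for each $T'<T$. By \eqref{terminal}, $|u_k(t,x)-g(x,\zeta_k(T))|\le C\sqrt{T-t}$. So every limit point of $(u_k)$ solves \eqref{hjb} and equals $u$. In particular $Du_k\to Du$ pointwise for $t<T$.

Thus the coefficients of the equation for $\Phi(\zeta_k)$ converge boundedly and almost everywhere. Every subsequence of $\Phi(\zeta_k)$ has a further subsequence that converges uniformly and, by (L1), weakly in $L^2(0,T;H^1)$. The limit solves the equation that defines $\Phi(\zeta)$. By uniqueness, $\Phi(\zeta_k)\to\Phi(\zeta)$.

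Schauder's theorem now gives a fixed point of $\Phi$, which proves the lemma.
\end{proof}

\subsubsection{H\"older estimate of $u$}

We prove the a priori estimates with a parameter $\Lambda\ge1$. The value $\Lambda=1$ suffices for Theorem~\ref{thm:exist}, and large $\Lambda$ is needed in Section~\ref{sec:unb}.

The setting of Lemmas~\ref{lem:holder}-\ref{lem:bound} is as follows. Assumptions (A1) and (A3) hold. The flow $m\in V\cap C_b(S_T)\cap C([0,T],\pr_1)$ solves \eqref{divform} with a bounded measurable $b$. We put $\bar a=a[m]$, $\bar A=A[m]$ and $\bar e=e[m]$. The function $u\in C_b^{1,2}(S_T)$ satisfies \eqref{S1} and, for some $\Omega>0$,
\begin{equation}\label{S2}
|u(t,x)-u(t,y)|\le\Omega\qquad\text{for }t\in[0,T],\ |x-y|\le\Lambda^{-1}.
\end{equation}
Where stated, we also assume
\begin{equation}\label{S3}
|b|\le L(\Lambda+|Du|).
\end{equation}
Constants depend only on $(n,\gamma,L,\Omega,|m_0|^{(1/2)})$ and on any parameters shown as subscripts. In particular they do not depend on $\Lambda$.

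\begin{lemma}\label{lem:holder}
There are constants $\alpha\in(0,1)$ and $C$ such that, for $(t,x)\in S_T$ and $0<\rho\le\Lambda^{-1}$,
\[
\osc_{Q_\rho(t,x)\cap S_T}u\le C(\Lambda\rho)^\alpha.
\]
If also $\rho\ge\sqrt{T-t}$, this oscillation is at most $C\Lambda\rho$.
\end{lemma}

\begin{proof}
Denote the oscillation by $o(\rho)$. The last claim follows from \eqref{terminal} and $|Du(T,\cdot)|\le L$. It remains to treat $\rho\le\rho_0:=\min\{\Lambda^{-1},\sqrt{T-t}\}$. We have
\[
o(\rho_0)\le C\Lambda\rho_0\le C.
\]
This was just shown if $\rho_0=\sqrt{T-t}$, and it follows from \eqref{S2} and \eqref{time} if $\rho_0=\Lambda^{-1}$.

Let $4\rho\le\rho_0$. One of the functions $u-\inf_{Q_{4\rho}(t,x)}u$ and $\sup_{Q_{4\rho}(t,x)}u-u$ is at least $\frac12o(4\rho)$ on at least half of $Q_\rho(t+4\rho^2,x)$. Call it $U$, and set $w:=1-\exp(-\lambda U)$ with $\lambda=L/\gamma$. In $Q_{4\rho}(t,x)$ we have $U/C\le w\le\lambda U$, because $0\le U\le C$, and
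\[
\lr w=\lambda\exp(-\lambda U)\big(\lr U-\lambda\,\bar aDU\cdot DU\big)\le\lambda L\Lambda^2.
\]
By (L4), $\inf_{Q_\rho(t,x)}U\ge c_0\,o(4\rho)-C\Lambda^2\rho^2$ for a constant $c_0\in(0,1)$. Therefore
\[
o(\rho)\le(1-c_0)\,o(4\rho)+C\Lambda^2\rho^2.
\]
Choose $\alpha\in(0,1)$ with $4^{-\alpha}>1-c_0$. Iteration gives, for $\rho\le\rho_0$,
\[
o(\rho)\le C(\rho/\rho_0)^\alpha\big(o(\rho_0)+\Lambda^2\rho_0^2\big)\le C(\rho/\rho_0)^\alpha\Lambda\rho_0\le C(\Lambda\rho)^\alpha.\qedhere
\]
\end{proof}

\subsubsection{$L^q$ estimate of $m$}

The next lemma is the key step. Its bound involves no norm of $Du$.

\begin{lemma}\label{lem:Lq}
Assume \eqref{S3}. For every $q\in[2,\infty)$,
\[
\sup_{0\le t\le T}\|m(t)\|_{L^q}\le C_q\Lambda^n.
\]
\end{lemma}

\begin{proof}
Let $\eps\in(0,1)$, to be chosen in terms of $q$. Extend $u$ to $t<0$ and $t>T$ by its values at $t=0$ and $t=T$. By Lemma~\ref{lem:holder}, there is $\eta_\eps\in(0,1)$ such that $|u(P)-u(P')|\le\eps$ whenever $\dist(P,P')\le\rho:=\eta_\eps/\Lambda$. Let $\tilde u$ be a mollification of $u$ at scale $\rho$ in $x$ and $\rho^2$ in $t$, and put $v:=u-\tilde u$. Then
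\[
|v|\le\eps,\qquad|D\tilde u|\le C_\eps\Lambda,\qquad|\partial_t\tilde u|+|D^2\tilde u|\le C_\eps\Lambda^2.
\]
From \eqref{S1} and \eqref{S3},
\begin{equation}\label{vbounds}
|\lr v|\le2L|Dv|^2+C_\eps\Lambda^2,\qquad|c|\le L|Dv|+C_\eps\Lambda.
\end{equation}
Define $w:=1-v^2/(2\eps)$. Then $\frac12\le w\le1$, $|Dw|\le|Dv|$, and
\begin{equation}\label{Lw}
\lr w=-\frac1\eps\,\bar aDv\cdot Dv-\frac v\eps\,\lr v\le-\Big(\frac\gamma\eps-2L\Big)|Dv|^2+C_\eps\Lambda^2.
\end{equation}

Consider the following functions of $t$, with integrals over $\br^n$:
\[
E:=\int wm^q,\qquad X:=\int m^{q-2}|Dm|^2,\qquad Y:=\int m^q|Dv|^2,\qquad Z:=\int m^q.
\]
Since $m\in V$ is bounded and $w\in C_b^{1,2}$, we may test \eqref{divform} with $qwm^{q-1}$, using Steklov averages. So $E$ is absolutely continuous and, for almost every $t$,
\begin{equation}\label{Eprime}
E'=\int m^q\lr w-\int m^q\,\bar a:D^2w-q\int(\bar ADm-cm)\cdot\big((q-1)wm^{q-2}Dm+m^{q-1}Dw\big).
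\end{equation}
For almost every $t$ we have $m^q\bar a\in W^{1,1}(\br^n)$. Write $m^q\bar a=m^{q-1}(m\bar a)$, integrate by parts and use \eqref{chain}. This gives
\[
-\int m^q\,\bar a:D^2w=\int\Big(m^{q-1}\big((q-1)\bar a+\bar A\big)Dm+m^q\bar e\Big)\cdot Dw\le qL\sqrt{XY}+C\sqrt{YZ}.
\]
We have $q(q-1)w\ge1$. By \eqref{vbounds} and the Cauchy-Schwarz inequality, the last term of \eqref{Eprime}, including its sign, is therefore at most
\[
-\gamma X+C_q\big(\sqrt{XY}+Y\big)+C_{q,\eps}\Lambda\big(\sqrt{XZ}+\sqrt{YZ}\big).
\]
Here $C_q$ does not depend on $\eps$. Combining these bounds with \eqref{Lw} and Young's inequality, we obtain
\[
E'\le-\frac\gamma2X-\Big(\frac\gamma\eps-C_q\Big)Y+C_{q,\eps}\Lambda^2Z,
\]
again with $C_q$ independent of $\eps$. Fix $\eps$ so that $\gamma/\eps\ge C_q$. Then
\begin{equation}\label{diffineq}
E'\le-\frac\gamma2X+C_q\Lambda^2Z.
\end{equation}

Nash's inequality for $m^{q/2}$, and Jensen's inequality for the probability measure $m\,dx$, give
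\[
Z^{1+\frac2n}\le C_qX\Big(\int m^{q/2}\Big)^{\frac4n},\qquad\int m^{q/2}\le Z^{\frac{q-2}{2(q-1)}}.
\]
Hence $Z^{1+\frac2{n(q-1)}}\le C_qX$. Since $E\le Z\le2E$, inequality \eqref{diffineq} shows that $E'\le0$ almost everywhere on $\{E\ge C_q\Lambda^{n(q-1)}\}$, for a large enough $C_q$. Also $E(0)\le\|m_0\|_\infty^{q-1}$. Thus $Z\le C_q\Lambda^{n(q-1)}$ on $[0,T]$, which implies the claim.
\end{proof}

\subsubsection{Bounds for $m$ and $Du$}

\begin{lemma}\label{lem:bound}
\begin{itemize}
\item[(i)] Assume \eqref{S3}. Then $\|m\|_\infty\le C_\delta\Lambda^{n+\delta}$ for every $\delta>0$, and $\|Du\|_\infty\le C\Lambda^C$.
\item[(ii)] If $a$ does not depend on $r$, then $\|Du\|_\infty\le C\Lambda$, whether or not \eqref{S3} holds.
\end{itemize}
\end{lemma}

\begin{proof}
Set $K:=\Lambda+\|Du\|_\infty$ and $M:=1+\|m\|_\infty$. Both are finite.

(i) By \eqref{S3}, we may take $B=CK$ in (L1) and (L2). For $t\le B^{-2}$, (L1) gives $m(t,x)\le C\|m_0\|_\infty$. For $t>B^{-2}$, (L1) and H\"older's inequality give $m(t,x)\le C_qB^{n/q}\|m(t-B^{-2})\|_{L^q}$. By Lemma~\ref{lem:Lq},
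\begin{equation}\label{MK}
M\le C_qK^{n/q}\Lambda^n\qquad\text{for every }q\ge2.
\end{equation}

By (A1) and (L2), for $|y-y'|\le2$,
\begin{equation}\label{amod}
|\bar a(s,y)-\bar a(s,y')|\le CM(K|y-y'|)^\theta.
\end{equation}
Let $\rho_*:=\eta K^{-1}M^{-1/\theta}$, where $\eta\in(0,1)$ is a small constant. Then $\rho_*\le\Lambda^{-1}$. If $C\eta^\theta\le1$, the hypothesis of (L5) holds in every cylinder $Q_\rho\subset S_T$ with $\rho\le\rho_*$.

Given $t<T$ and $x\in\br^n$, apply (L5) with $\rho=\min\{\rho_*,\sqrt{T-t}\}$. The two statements of Lemma~\ref{lem:holder} give
\[
\rho^{-1}\osc_{Q_\rho(t,x)}u\le C\max\{\Lambda^\alpha\rho_*^{\alpha-1},\Lambda\}=C\Lambda^\alpha\rho_*^{\alpha-1}.
\]
Moreover $\rho|\lr u|\le L\rho_*K^2\le L\eta K$. Taking the supremum over $(t,x)$, we find
\[
K\le C\Lambda^\alpha\rho_*^{\alpha-1}+C_0L\eta K.
\]
Fix $\eta$ so that also $C_0L\eta\le\frac12$. Then $K\le C\Lambda^\alpha(KM^{1/\theta})^{1-\alpha}$, that is,
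\begin{equation}\label{KM}
K\le C\Lambda M^k,\qquad k:=\frac{1-\alpha}{\alpha\theta}.
\end{equation}
The exponent $k$ does not depend on $q$. Inserting \eqref{KM} in \eqref{MK} gives
\[
M^{1-kn/q}\le C_q\Lambda^{n+n/q}.
\]
For large $q$ this yields $M\le C_\delta\Lambda^{n+\delta}$. The bound for $Du$ then follows from \eqref{KM}.

(ii) In this case (A1) alone gives \eqref{amod} with $M$ replaced by $1$. The same argument proves \eqref{KM} with $M$ replaced by $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $(u,m)$ be given by Lemma~\ref{lem:trunc}. Since $|\pi_Rp|\le|p|$, condition \eqref{S1} holds with $\Lambda=1$. By Lemma~\ref{lem:time}, \eqref{S2} holds with $\Omega=2L(1+T)$. Under (A4)(a), so does \eqref{S3}. In both cases of (A4), Lemma~\ref{lem:bound} gives $\|Du\|_\infty\le C$ with $C$ independent of $R$. Choose $R>C$. Then $\pi_RDu=Du$, and $(u,m)$ satisfies the equations \eqref{sys}.

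It remains to improve the H\"older exponents. By \eqref{compose}, $A[m]$ and $c$ belong to $C^{\frac l2,l}(S_T)$. Taking differences of mollifications at the scales $2^{-j}$, write $m_0=\sum_{j\ge0}\varphi_j$ with
\[
\|\varphi_j\|_\infty\le C2^{-j/2},\qquad|\varphi_j|^{(1+l)}\le C2^{j(\frac12+l)}.
\]
Let $z_j$ solve \eqref{lin} with coefficients $A[m]$, $c$ and datum $\varphi_j$. By (L1) and (L3), $z_j$ satisfies the same two bounds on $S_T$, and $m=\sum_jz_j$. By interpolation, $z_j$ is Lipschitz for $\dist$ with constant $C2^{j/2}$. Hence
\[
|m(P)-m(P')|\le C\sum_{j\ge0}\min\big\{2^{-j/2},2^{j/2}\dist(P,P')\big\}\le C\dist(P,P')^{\frac12}.
\]
So $m\in C^{\frac14,\frac12}(S_T)$. By \eqref{compose}, $a[m]$ and $\hr[m](\cdot,Du)$ now belong to $C^{\frac\nu4,\frac\nu2}(S_T)$, and (L3) gives $u\in C^{1+\frac\nu4,2+\frac\nu2}(S_T)$.
\end{proof}

\subsection{Regularity}

To obtain a classical density we use the following smoothness conditions.

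\medskip
\textbf{(A1')} Assumption (A1) holds, and $a$ is twice continuously differentiable in $(x,r)$ with regular second derivatives.

\medskip
\textbf{(A3')} Assumption (A3) holds, and $m_0\in C^{2+\frac12}(\br^n)$.

\medskip
\textbf{(A4')} The function $\hr_p$ is regular and continuously differentiable in $(x,r,p)$, with regular derivatives.

\begin{theorem}\label{thm:reg}
Under (A1'), (A3') and (A4'), every solution of FBPDEs \eqref{sys} satisfies $m\in C^{1+\frac\nu4,2+\frac\nu2}(S_T)$. If (A2) and (A4) also hold, there is therefore a classical solution with $u,m\in C^{1+\frac\nu4,2+\frac\nu2}(S_T)$.
\end{theorem}

\begin{proof}
By \eqref{compose}, $\bar A=A[m]$ and $c=\hr_p[m](\cdot,Du)-e[m]$ belong to $C^{\frac\nu4,\frac\nu2}(S_T)$. By (L3), so does $Dm$. The chain rule and \eqref{compose} then show that $D\bar A$ and $Dc$ belong to the same space. By (L3) again, the problem
\[
\partial_tz=\bar A:D^2z+\sum_{i,j}\partial_i\bar A_{ij}\,\partial_jz-c\cdot Dz-(\dv c)z,\qquad z(0)=m_0,
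\]
has a solution $z\in C^{1+\frac\nu4,2+\frac\nu2}(S_T)$. It is a bounded weak solution of \eqref{lin}, so $z=m$ by (L1).
\end{proof}

\section{Application to mean field games}\label{sec:mfg}

Let $\sigma:=(2a)^{1/2}$. Let the drift $b(t,x,r,\mu,v)\in\br^n$ and the running cost $f(t,x,r,\mu,v)\in\br$ be Borel functions, where $v\in\br^d$ is the control. Given a bounded continuous flow of densities $m\in C([0,T],\pr_1)$, a player faces the problem
\begin{equation}\label{mfg}
\left\{
\begin{aligned}
&\text{minimize }J(v|m):=\E\Big[\int_0^Tf[m](t,X_t,v_t)\,dt+g(X_T,m(T))\Big];\\
&dX_t=b[m](t,X_t,v_t)\,dt+\sigma[m](t,X_t)\,dW_t,\qquad X_0\sim m_0.
\end{aligned}
\right.
\end{equation}
We use the weak formulation. An admissible control consists of a filtered probability space, a Brownian motion $W$, a progressively measurable $v$ with $\E\int_0^T|v_t|^2dt<\infty$, and an adapted solution $X$. The flow $m$ is an \emph{equilibrium} if, for some optimal control, $X_t$ has density $m(t)$ for all $t$.

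\subsection{Resolvability of the mean field equations}

\textbf{(B)} For each $N$, we have $|b|\le L_N(1+|v|)$ and $|f|\le L_N(1+|v|^2)$ when $r\le N$. The function $v\mapsto p\cdot b+f$ has a Borel minimizer $\phi(t,x,r,\mu,p)$, which is bounded on $\{r,|p|\le N\}$ for each $N$. The functions $\hat b:=b(\cdot,\phi)$ and $\hat f:=f(\cdot,\phi)$ are regular.

\medskip
In this section we take
\begin{equation}\label{ham}
\hr:=\min_{v\in\br^d}\{p\cdot b+f\}=p\cdot\hat b+\hat f.
\end{equation}
This function is regular and concave in $p$. Suppressing $(t,x,r,\mu)$, minimality gives
\[
\hat b(p')\cdot(p'-p)\le\hr(p')-\hr(p)\le\hat b(p)\cdot(p'-p).
\]
So $\hr$ is differentiable in $p$, with $\hr_p=\hat b$. Theorem~\ref{thm:exist} and Remark~\ref{rk:HT} give the following result.

\begin{corollary}\label{cor:mfe}
Assume (A1)-(A3) and (B), and suppose that the Hamiltonian \eqref{ham} satisfies $|\hr|\le L(1+|p|^2)$. Then FBPDEs \eqref{sys} have a solution.
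\end{corollary}

\begin{example}\label{ex}
Let $\lambda>-1$ and $k\ge0$, and let $f_0(t,x,r,\mu)$ be bounded and regular. Take $d=n$ and
\[
a=\Big(1+\frac{\lambda r}{1+r}\Big)I,\qquad b=v,\qquad f=\tfrac12(1+r)^k|v|^2+f_0.
\]
Then $A=(1+\lambda-\lambda(1+r)^{-2})I$, so the eigenvalues of $a$ and $A$ lie between $1$ and $1+\lambda$. Also $\hr=-\frac12(1+r)^{-k}|p|^2+f_0$. Corollary~\ref{cor:mfe} applies for all $g$ and $m_0$ satisfying (A2) and (A3). In this model a crowd changes the noise and makes motion more expensive, and neither effect has to be small.
\end{example}

\subsection{A verification theorem}

\begin{theorem}\label{thm:ver}
Assume (A1)-(A3) and (B), and let $(u,m)$ be a solution of FBPDEs \eqref{sys} with the Hamiltonian \eqref{ham}. Then $m$ is an equilibrium of MFG \eqref{mfg}, and the feedback $\phi[m](t,x,Du(t,x))$ is optimal.
\end{theorem}

\begin{proof}
For any admissible control, It\^o's formula and the equation for $u$ give
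\[
J(v|m)-\int u(0,x)m_0\,dx=\E\int_0^T\Big(Du\cdot b[m](t,X_t,v_t)+f[m](t,X_t,v_t)-\hr[m](t,X_t,Du)\Big)dt\ge0,
\]
where $Du=Du(t,X_t)$. The functions $\bar b:=\hat b[m](\cdot,Du)$ and $\sigma[m]$ are bounded and continuous. Hence the equation
\[
d\bar X_t=\bar b(t,\bar X_t)\,dt+\sigma[m](t,\bar X_t)\,dW_t,\qquad\bar X_0\sim m_0,
\]
has a weak solution \cite[Chapter 6]{SV}. The feedback evaluated along $\bar X$ is bounded and makes the integrand above vanish. So it is optimal.

To identify the law of $\bar X_s$, let $\varphi\in C_c^\infty(\br^n)$. By \eqref{compose} and (L3), there is $z\in C_b^{1,2}([0,s]\times\br^n)$ with
\[
\partial_tz+a[m]:D^2z+\bar b\cdot Dz=0,\qquad z(s)=\varphi.
\]
It\^o's formula gives $\E\varphi(\bar X_s)=\int z(0,x)m_0\,dx$. The coefficients are bounded and $m$ is a continuous flow of probability densities, so we may also use $z$ in \eqref{weak}, after cutting off and mollifying. This gives $\int\varphi\,m(s)\,dx=\int z(0,x)m_0\,dx$. Thus $\bar X_s$ has density $m(s)$.
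\end{proof}

\section{Unbounded couplings}\label{sec:unb}

We now allow $\hr$ and $\hr_p$ to grow with the density, and replace (A4) by the following assumption.

\medskip
\textbf{(A5)} The function $\hr$ is differentiable in $p$, and $\hr,\hr_p$ are regular. There are $\kappa\ge0$ and, for each $\eps>0$, a constant $L(\eps)$ such that
\[
\Big|\hr+\frac12|p|^2\Big|\le\frac\eps2|p|^2+L(\eps)(1+r)^\kappa,\qquad|\hr_p|\le L\big((1+r)^{\kappa/2}+|p|\big).
\]

For example, $\hr=-\frac12|p|^2+b_0\cdot p+f_0$ satisfies (A5) if $b_0(t,x,r,\mu)$ and $f_0(t,x,r,\mu)$ are regular and $|b_0|^2+|f_0|\le C(1+r)^\kappa$. This includes $f_0=\lambda r^\kappa$ for all $\lambda\in\br$ and $\kappa>0$, with $\nu=\min\{\kappa,1\}$.

\begin{theorem}\label{thm:unb}
Assume (A1)-(A3), and (A5) with $\kappa<2/n$. Then FBPDEs \eqref{sys} have a solution for every $T>0$. It is classical if (A1'), (A3') and (A4') also hold.
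\end{theorem}

To apply Lemma~\ref{lem:bound}, we need a length scale on which $u$ has bounded oscillation. The next lemma shows that, for a source of size $F$, this scale is almost $F^{-1/2}$, however rough the diffusion matrix is. We enlarge $L$ so that $L\ge\max\{1,L(1)\}$.

\begin{lemma}\label{lem:scale}
Let $F\ge1$, and let $\lr=\partial_t+\bar a:D^2$ with $\bar a$ measurable and $\gamma I\le\bar a\le LI$. Suppose that $u\in C_b^{1,2}(S_T)$ satisfies $|u(T,\cdot)|+|Du(T,\cdot)|\le L$ and
\begin{equation}\label{asym}
\frac{1-\eps}2|Du|^2-L(\eps)F\le\lr u\le\frac{1+\eps}2|Du|^2+L(\eps)F\qquad\text{for all }\eps>0.
\end{equation}
For each $\beta\in(0,1)$ there is $\Omega$, depending only on $(n,\gamma,L,L(\cdot),T,\beta)$, such that
\[
|u(t,x)-u(t,y)|\le\Omega\qquad\text{for }t\in[0,T],\ |x-y|\le F^{\frac12-\frac1\beta}.
\]
\end{lemma}

\begin{proof}
No constant in this proof depends on $F$. Define
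\[
\omega(\rho):=\sup\{|u(t,x)-u(t,y)|:\ t\in[0,T],\ |x-y|\le\rho\}.
\]
Then $\omega(\ell)\le(1+\ell/\rho)\,\omega(\rho)$ for $\ell\ge0$ and $\rho>0$. Lemma~\ref{lem:time} applies with $\Lambda^2=F$, and in particular $\omega\le CF$.

\emph{Step 1: a Harnack inequality.} We claim that there is $C_2$ such that, if $0\le t_1<t_2$ and $t_1+4(t_2-t_1)\le T$, then
\begin{equation}\label{harnack}
u(t_1,x)\le u(t_2,y)+C_2\Big(1+F(t_2-t_1)+\frac{|x-y|^2}{t_2-t_1}\Big),\qquad x,y\in\br^n.
\end{equation}
Let $Q_{4\rho}(t,y)\subset S_T$. Put $\lambda_1=1/(4L)$, $\lambda_2=1/\gamma$, and
\[
w_1(s,\cdot):=\exp\big(-\lambda_1[u+L(\tfrac12)F(s-t)]\big),\qquad w_2(s,\cdot):=\exp\big(-\lambda_2[u-L(\tfrac12)F(s-t)]\big).
\]
By \eqref{asym} with $\eps=\frac12$, we have $\lr w_1\le0\le\lr w_2$. Let $J:=-\log[\exp(-u)]_{q_0\lambda_1,\,Q_\rho(t+4\rho^2,y)}$. Apply the first part of (L4) to $w_1$, and the second part to $w_2$ with $q=q_0\lambda_1/\lambda_2$. For $|x-y|\le\rho$ this gives
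\[
u(t,x)\le J+C(1+F\rho^2),\qquad J\le u(t+4\rho^2,y)+C(1+F\rho^2).
\]
Now divide the segment from $(t_1,x)$ to $(t_2,y)$ into $k=\lceil1+4|x-y|^2/(t_2-t_1)\rceil$ equal steps, and let $4\rho^2=(t_2-t_1)/k$. Each spatial step has length at most $\rho$, and each cylinder $Q_{4\rho}$ that is needed lies in $S_T$. Summing over the steps proves \eqref{harnack}.

\emph{Step 2: second differences.} Let $0<\eps\le\frac14$, $\tau>0$, $t_0+2\tau\le T$ and $x_0\in\br^n$. Choose a point $y$ that attains
\[
I_0:=\min_{y'\in\br^n}\Big\{u(t_0+\tau,y')+\frac{|y'-x_0|^2}{2(1+\eps)^2\tau}\Big\},
\]
and set $\ell:=|y-x_0|$. We compare $u$ with two barriers. Put
\[
s_-:=t_0-\eps\tau,\qquad t_1:=t_0+(1-\eps)\tau,\qquad s_+:=t_1+\frac{\eps\tau}{2(1-\eps)C_2},
\]
and define, on $[t_0,t_0+\tau]\times\br^n$ and $[t_0,t_1]\times\br^n$ respectively,
\begin{align*}
\psi_-&:=I_0-\frac{|x-x_0|^2}{2(1+\eps)(t-s_-)}-nL\log\frac{(1+\eps)\tau}{t-s_-}-L(\eps)F(t_0+\tau-t),\\
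\psi_+&:=u(t_0+\tau,y)+C_2(1+F\tau)+\frac{|x-y|^2}{2(1-\eps)(s_+-t)}+2nL\log\frac{s_+-t}{s_+-t_1}+L(\eps)F(t_1-t).
\end{align*}
Since $\operatorname{tr}\bar a\le nL$, differentiation gives
\[
\lr\psi_-\ge\frac{1+\eps}2|D\psi_-|^2+L(\eps)F,\qquad\lr\psi_+\le\frac{1-\eps}2|D\psi_+|^2-L(\eps)F.
\]
We have $\psi_-\le u$ at time $t_0+\tau$, by the definition of $I_0$. We have $u\le\psi_+$ at time $t_1$, by \eqref{harnack} with $t_2=t_0+\tau$. Both inequalities also hold for large $|x|$, because $u$ is bounded. By \eqref{asym} and the comparison principle on bounded cylinders, they hold at time $t_0$. Thus
\begin{align*}
u(t_0,x_0)&\ge u(t_0+\tau,y)+\frac{\ell^2}{2(1+\eps)^2\tau}-C_\eps(1+F\tau),\\
u(t_0,x)&\le u(t_0+\tau,y)+\frac{|x-y|^2}{2(1-\eps)^2\tau}+C_\eps(1+F\tau),\qquad x\in\br^n.
\end{align*}
Note that $(1-\eps)^{-2}\le2$ and $(1-\eps)^{-2}-(1+\eps)^{-2}\le5\eps$. For $|\xi|\le\rho$, we conclude that
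\begin{equation}\label{second}
u(t_0,x_0+\xi)+u(t_0,x_0-\xi)-2u(t_0,x_0)\le\frac{2\rho^2+5\eps\ell^2}\tau+C_\eps(1+F\tau).
\end{equation}
To estimate $\ell$, compare $y$ with $y'=x_0$ in the definition of $I_0$. This gives $\ell^2/\tau\le4\omega(\ell)\le4(1+\ell/\rho)\,\omega(\rho)$. By Young's inequality,
\begin{equation}\label{ell}
\frac{\ell^2}\tau\le8\omega(\rho)+\frac{16\tau\,\omega(\rho)^2}{\rho^2}.
\end{equation}

\emph{Step 3: a recursion.} Fix $\eps$ by $2(1-62\sqrt\eps)=2^\beta$. We claim that, for a large constant $C_3\ge1$,
\begin{equation}\label{rec}
\omega(\rho)\le\max\big\{2^{-\beta}\omega(2\rho),\ C_3(1+\sqrt F\rho)\big\}\qquad\text{for all }\rho>0.
\end{equation}
Suppose that $\omega(\rho)>C_3(1+\sqrt F\rho)$, and set $\tau:=\rho^2/(\sqrt\eps\,\omega(\rho))$. Then
\begin{equation}\label{small}
1+\rho+F\tau\le\frac{2\,\omega(\rho)}{\sqrt\eps\,C_3}.
\end{equation}
Let $(t_0,x_0)\in S_T$ and $|\xi|\le\rho$. If $t_0+2\tau\le T$, then \eqref{ell} gives $\ell^2/\tau\le24\,\omega(\rho)/\sqrt\eps$. By \eqref{small}, for $C_3$ large, the right side of \eqref{second} is at most
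\[
122\sqrt\eps\,\omega(\rho)+C_\eps(1+F\tau)\le124\sqrt\eps\,\omega(\rho).
\]
Add $u(t_0,x_0+\xi)-u(t_0,x_0-\xi)\le\omega(2\rho)$ to \eqref{second} and divide by $2$. We get
\begin{equation}\label{first}
u(t_0,x_0+\xi)-u(t_0,x_0)\le\tfrac12\omega(2\rho)+62\sqrt\eps\,\omega(\rho).
\end{equation}
If $t_0+2\tau>T$, then \eqref{terminal} bounds the left side of \eqref{first} by $L\rho+C(\sqrt\tau+F\tau)\le C(1+\rho+F\tau)$. So \eqref{first} holds in this case too, by \eqref{small}, if $C_3$ is large. Taking the supremum in \eqref{first} gives $\omega(\rho)\le2^{-\beta}\omega(2\rho)$. This proves \eqref{rec}.

\emph{Step 4: iteration.} Let $\rho=F^{\frac12-\frac1\beta}$, and let $k\ge0$ be the least integer with $2^k\ge F^{1/\beta}$. Since $\omega\le CF$, we have $2^{-k\beta}\omega(2^k\rho)\le C$. For $0\le j<k$,
\[
2^{-j\beta}\big(1+2^j\sqrt F\rho\big)\le1+F^{\frac{1-\beta}\beta}F^{1-\frac1\beta}=2.
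\]
Applying \eqref{rec} $k$ times, we obtain $\omega(\rho)\le\max\{C,2C_3\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unb}]
Since $\kappa<2/n$, we can choose $\beta\in(0,1)$ and $\delta>0$ with
\[
\vartheta:=\kappa\Big(\frac1\beta-\frac12\Big)(n+\delta)<1.
\]
For $R>0$, let $\hr^R(t,x,r,\mu,p):=\hr(t,x,\min\{r,R\},\mu,p)$. This Hamiltonian satisfies (A4)(a) with a constant that depends on $R$. By Theorem~\ref{thm:exist}, the corresponding FBPDEs have a solution $(u,m)$.

The Hamiltonian $\hr^R$ also satisfies the inequalities in (A5), with the same constants as $\hr$. Put
\[
M:=1+\|m\|_\infty,\qquad F:=M^\kappa,\qquad\Lambda:=F^{\frac1\beta-\frac12}\ge\sqrt F.
\]
Then \eqref{asym}, \eqref{S1} and \eqref{S3} hold with $\bar a=a[m]$ and $b=\hr^R_p[m](\cdot,Du)$. Lemma~\ref{lem:scale} gives \eqref{S2} with $\Omega$ independent of $R$ and $M$. By Lemma~\ref{lem:bound}(i),
\[
M\le C\Lambda^{n+\delta}=CM^\vartheta,
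\]
with $C$ independent of $R$ and $M$. As $\vartheta<1$, this bounds $M$ independently of $R$. For large $R$ we therefore have $m\le R$, and $(u,m)$ solves \eqref{sys}. The last assertion follows from Theorem~\ref{thm:reg}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:unb} fails for $\kappa=2/n$, even when $a=I$. We use the following case of \cite[Theorem 1.1]{CGh}. Let $a=I$, $g=0$ and $\hr=-\frac12|p|^2-G'(r)$, where $G$ is smooth, $G(0)=0$ and $nrG'(r)\ge(n+2)G(r)$. Let $m_0$ be Gaussian. Then there is no classical solution if
\[
e_0:=\int G(m_0)\,dx-\frac12\int\frac{|Dm_0|^2}{m_0}\,dx>0\qquad\text{and}\qquad T>\frac n{2e_0}+\Big(\frac1{2e_0}\int|x|^2m_0\,dx\Big)^{\frac12}.
\]
Take $\max m_0>1$ and $G'(r)=\lambda r^{2/n}\chi(r)$, where $\chi$ is smooth and nondecreasing, vanishes near $0$, and equals $1$ on $[1,\infty)$. For any given $T$, all these conditions hold when $\lambda$ is large. Assumptions (A1'), (A2), (A3'), (A4') and (A5) hold with $\kappa=2/n$. By Theorem~\ref{thm:reg}, a solution in the sense of Definition~\ref{def:sol} would be classical, so none exists.
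\end{remark}

\begin{thebibliography}{99}

\bibitem{AP} Y. Achdou and A. Porretta, Mean field games with congestion, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 35 (2018), 443--480.

\bibitem{Aro} D. G. Aronson, Non-negative solutions of linear parabolic equations, \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968), 607--694.

\bibitem{BR} V. Barbu and M. R\"ockner, From nonlinear Fokker-Planck equations to solutions of distribution dependent SDE, \emph{Ann. Probab.} 48 (2020), 1902--1920.

\bibitem{BHTY} A. Bensoussan, Z. Huang, S. Tang and S. C. P. Yam, Second order fully nonlinear mean field games with degenerate diffusions, arXiv:2503.16869.

\bibitem{CGPT} P. Cardaliaguet, P. J. Graber, A. Porretta and D. Tonon, Second order mean field games with degenerate diffusion and local coupling, \emph{NoDEA} 22 (2015), 1287--1317.

\bibitem{CSS} P. Cardaliaguet, B. Seeger and P. Souganidis, Mean field games with common noise and degenerate idiosyncratic noise, arXiv:2207.10209.

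\bibitem{CD} R. Carmona and F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I}, Springer, 2018.

\bibitem{CJK} I. Chowdhury, E. R. Jakobsen and M. Krupski, On fully nonlinear parabolic mean field games with nonlocal and local diffusions, arXiv:2104.06985.

\bibitem{CGh} M. Cirant and D. Ghilli, Existence and non-existence for time-dependent mean field games with strong aggregation, \emph{Math. Ann.} 383 (2022), 1285--1318; arXiv:2011.00798.

\bibitem{CGo} M. Cirant and A. Goffi, Maximal $L^q$-regularity for parabolic Hamilton-Jacobi equations and applications to mean field games, \emph{Ann. PDE} 7 (2021), Paper 19; arXiv:2007.14873.

\bibitem{FGL} F. Flandoli, M. Ghio and G. Livieri, $N$-player games and mean field games of moderate interactions, \emph{Appl. Math. Optim.} 85 (2022).

\bibitem{HS} U. Horst and T. Sato, Mean-field games with unbounded controls: a weak formulation approach to global solutions, arXiv:2603.05624.

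\bibitem{HT} Z. Huang and S. Tang, Fully coupled nonlocal quasilinear forward-backward parabolic equations arising from mean field games, arXiv:2105.13213.

\bibitem{IR} V. Ignazio and M. Ricciardi, A second-order mean field games model with controlled diffusion, arXiv:2407.20826.

\bibitem{JM} B. Jourdain and S. M\'el\'eard, Propagation of chaos and fluctuations for a moderate model with smooth initial data, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 34 (1998), 727--766.

\bibitem{KKS} K. Khanin, D. Khmelev and A. Sobolevskii, A blow-up phenomenon in the Hamilton-Jacobi equation in an unbounded domain, arXiv:math/0312395.

\bibitem{Kry} N. V. Krylov, \emph{Lectures on Elliptic and Parabolic Equations in Sobolev Spaces}, American Mathematical Society, 2008.

\bibitem{KS} N. V. Krylov and M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, \emph{Math. USSR Izv.} 16 (1981), 151--164.

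\bibitem{Lac} D. Lacker, Mean field games via controlled martingale problems: existence of Markovian equilibria, \emph{Stochastic Process. Appl.} 125 (2015), 2856--2894.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{Lie} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{Por} A. Porretta, Weak solutions to Fokker-Planck equations and mean field games, \emph{Arch. Ration. Mech. Anal.} 216 (2015), 1--62.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{Tao} Y. Tao, Boundedness in a chemotaxis model with oxygen consumption by bacteria, \emph{J. Math. Anal. Appl.} 381 (2011), 521--529.

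\bibitem{Win} M. Winkler, Absence of collapse in a parabolic chemotaxis system with signal-dependent sensitivity, \emph{Math. Nachr.} 283 (2010), 1664--1673.

\end{thebibliography}

\end{document}
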